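# The Noise Tolerance of a Mixture of Many Polynomials of High Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Datapoints are drawn from a mixture of $k$ polynomials of degree $d$, each bounded by 1 on $[-1,1]$, and an adversary moves every value by up to $\delta$. Arora and Khot showed that such noise can hide the polynomials even when $k=2$. We ask when they can be recovered within error $\lambda^d\delta$, and we determine how $\lambda$ must grow with $k$.

Suppose that $d$ is sufficiently large in terms of $k$ and $\lambda$, and that $\lambda^d\delta\le 1/(12k^3)$. Then recovering 99% of the mixture is impossible for $1\le\lambda\le(\log k)/8$ and possible for $\lambda\ge C\log k$, where $C$ is an absolute constant. For $C\le\lambda\le(\log k)/8$, the optimal size of a list that approximates all $k$ polynomials is $k^{1+\Theta(1/\lambda)}$.

The counterexample is explicit and needs only $d=\Omega(\log k)$. The matching positive results are information-theoretic and give no explicit bound on $d$. They rest on an entropy version of the Remez inequality.

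## 1 Introduction

We study how much noise a mixture of many curves can bear before the curves lose their identity. The model is due to Arora and Khot [2]. Write $\|p\|=\max_{[-1,1]}|p|$, and call a real polynomial *well-behaved* if it has degree at most $d$ and $\|p\|\le1$. Logarithms are natural.

**Definition 1** *(Mixtures)* A mixture $F$ consists of at most $k$ well-behaved polynomials, its *components*, with weights that sum to 1. It is *uniform* if the weights are equal. A datapoint is a pair $(x,y)$, where $x$ is uniform in $[-1,1]$, a component $f$ is drawn independently from $F$, and an adversary chooses $y$ with $|y-f(x)|\le\delta$.

When $\delta=0$, the components can be found efficiently by the algorithms of Ar, Lipton, Rubinfeld and Sudan [1] and of Sudan [15]. When one component has weight bounded above $1/2$, Kane, Karmalkar and Price [13], improving on Guruswami and Zuckerman [12], recover it within $O(\delta)$.

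For equal weights the picture is different. Arora and Khot constructed two-curve data with many distant explanations, even for $\delta=\exp(-d^{\epsilon})$. For accuracy $K\delta$, lists of size $2^{\Omega(d/\sqrt K)}$ are needed [13, Theorem 5.8]. To identify the curves, one must therefore accept an error far larger than $\delta$.

The natural scale comes from the Remez inequality [3]. It implies that a nonzero polynomial $v$ of degree $d$ satisfies $|v(x)|\le\lambda^{-d}\|v\|$ on only an $O(1/\lambda)$ fraction of $[-1,1]$. Accordingly, we write the target error as
$$\Delta=\lambda^d\delta .$$

**Definition 2** *(Learners)* A *$(\lambda,\epsilon)$-learner* outputs a mixture $G$ that can be coupled with $F$ so that $\Pr[\|f-g\|>\Delta]\le\epsilon$. A *$(\lambda,L)$-list learner* outputs at most $L$ polynomials such that every component of $F$ is within $\Delta$ of one of them. Both must succeed with probability at least $2/3$. Their running time is unrestricted.

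The Remez inequality and a union bound over the other curves show that $\lambda=O(k)$ suffices for constant $\epsilon$. To our knowledge no better bound was known, and no example forced $\lambda$ to grow with $k$. We show that for large $d$ the correct order is $\log k$. The negative half is as follows.

**Theorem 1** *Let $1\le\lambda\le(\log k)/8$, $2^d\ge12k^3$ and $0<\Delta\le1/(12k^3)$. Even for uniform mixtures and with any number of datapoints,*

*(a) every $(\lambda,L)$-list learner has $L\ge k^{1+1/(4\lambda)}$;*

*(b) every $(\lambda,\epsilon)$-learner has $\epsilon\ge1-3k^{-1/(2\lambda)}>0.94$.*

Our main result is that for large $d$ this counterexample can be improved only in its constants.

**Theorem 2** *There is an absolute constant $C$ such that for all $k\ge2$ and $\lambda\ge C$ there is a $d_0(k,\lambda)$ with the following property. For $d\ge d_0$ and $0<\delta<1$,*

*(a) there is a $(\lambda,k^{1+C/\lambda})$-list learner for mixtures with all weights at least $w$, using $O\big(\frac{d^2}{w\delta}\log\frac{kd}{\delta}\big)$ datapoints;*

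*(b) there is a $(\lambda,C(\log k)/\lambda)$-learner for all mixtures, using $O\big(\lambda^2k(d\log\frac3\delta+\log(k\lambda))\big)$ datapoints.*

No separation between the components is assumed. Theorem 2 follows from an inequality that replaces the number of curves in the union bound by their entropy. Given polynomials $p_1,\dots,p_N$ and a *resolution* $\eta>0$, join $i$ and $j$ when $|p_i(x)-p_j(x)|\le\eta$. Let $\mathcal C_x$ be the partition of the indices into the connected components of this graph.

**Theorem 3** *(Entropic Remez inequality) There is an absolute constant $C_0$ such that for all $N\ge2$, $\lambda\ge1$ and $\gamma>0$, the following holds when $d\ge d_0(N,\lambda,\gamma)$. Let $p_1,\dots,p_N$ have degree at most $d$. Let $Q$ be a partition of the indices such that $\|p_i-p_j\|\ge\lambda^d\eta$ whenever $i,j$ are in different classes. Then for every distribution $\mu$ on the indices,*
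$$\mathbb E_x\,H(Q\mid\mathcal C_x)\le\frac{C_0}{\lambda}H(\mu)+\gamma .$$
*Here $x$ is uniform in $[-1,1]$, and the entropies refer to the classes of a $\mu$-random index.*

Averaging over the index is essential. The zero polynomial is, at every $x$, within $k^{-d}$ of one of $k$ fixed polynomials of norm 1 (the $v_i$ of Section 5). So the union bound cannot be improved for an individual curve.

For separated uniform mixtures, a polylogarithmic $\lambda$ identifies every component.

**Theorem 4** *There is an absolute constant $C$ such that the following holds for $k\ge2$ and $d\ge d_0(k)$. Let $F$ and $G$ be uniform mixtures with $k$ components each. Suppose that within each mixture the components are pairwise at distance at least $(C\log^3 2k)^d\delta$. If $F$ and $G$ can produce the same distribution of datapoints, then their components can be matched one-to-one within distance $3^d\delta$.*

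Finally, Arora and Khot showed that for constant $k$, weights with well-separated subset sums permit learning in polynomial time. For large $k$, no choice of small weights gives a polynomial sample bound.

**Theorem 5** *There is a $c>0$ such that the following holds for all large $k$ and all weights $w_1,\dots,w_k\le k^{-1/2}$. Let $1\le\lambda\le c\log k$, $2^d\ge12k^3$ and $0<\Delta\le1/(12k^3)$. Every $(\lambda,0.9)$-learner for mixtures with these weights needs more than $\exp(k^{1/16})$ datapoints, even if it knows the weights.*

**Remark.** The closest result to Theorem 3 that we know is in coding theory. Brakensiek, Chen, Dhar and Zhang [4] bound list sizes for folded Reed–Solomon and multiplicity codes by applying an entropy inequality to the uniform distribution on the list. We borrow this idea for Theorem 2(a), with $1/\lambda$ in the role of the rate. Their inequality concerns exact agreement over a finite field, and comes from subspace designs and the Brascamp–Lieb inequality. Our proof uses neither. Zahl [16] bounds approximate tangencies among real curves in the opposite regime, where the order of tangency is fixed and the number of curves grows.

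### 1.1 The techniques used

As $d\to\infty$, the functions $\frac1d\log|p_i(z)-p_j(z)|$ become a family of subharmonic functions that obeys the ultrametric inequality at each $z\in\mathbb C$. Passing to such limits is the method of Eremenko and Sodin [9] in value distribution theory.

At each $z$ the curves form a tree of clusters. We weight each level of the tree by the entropy it resolves, and show that the weighted sum of the levels is subharmonic. Where the tree keeps its shape, this is clear. Where it changes shape, we use a convexity property akin to that of the Lovász extension [14]. The two cases are combined by sup-convolution and Alexandrov's theorem, as in the theory of viscosity solutions [6]. This bounds the Dirichlet energy of the tree by the entropy, and Theorem 3 follows.

The counterexample adapts the switching components of discrete tomography [11]. Similar product sets give lower bounds for list recovery [5].

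## 2 Basic definitions

Fix a distribution $\mu$ on $\{1,\dots,N\}$ and put $H=H(\mu)$. The common refinement of partitions $P,P'$ is denoted $P\vee P'$.

**Definition 3** An *ultrametric* (on a logarithmic scale) is a symmetric array of reals $u=(u_{ij})_{i\ne j}$ such that $u_{ij}\le\max(u_{il},u_{lj})$ for distinct $i,j,l$. The partition $P_t(u)$ puts $i\neq j$ together when $u_{ij}\le t$.

The distinct values $t_1<t_2<\cdots$ of $u$ are its *levels*. Let $R_0$ be the partition into singletons, let $R_l=P_{t_l}(u)$, and put
$$h_l=H(R_{l-1})-H(R_l)\ge0,\qquad\Phi(u)=\sum_l h_lt_l .$$
Then $\sum_l h_l=H$ and $H(P_t(u))=\sum_{t_l>t}h_l$. Hence
$$\Phi(u)-\Phi(u')=\int_{\mathbb R}\big[H(P_t(u))-H(P_t(u'))\big]\,dt. \tag{1}$$
If $u$ and $u'$ differ by at most $\epsilon$ in each entry, then $P_t(u)$ refines $P_{t+\epsilon}(u')$. So $\Phi$ is Lipschitz in $u$, and so are the integrals of $H(P_t(u))$ and $H(Q\mid P_t(u))$ over a fixed interval of $t$.

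**Definition 4** A family of ultrametrics $u(z)$, $z\in\mathbb C$, is *admissible* if there are constants $\kappa,M\ge0$ such that each $u_{ij}$ is subharmonic, $u_{ij}+\kappa|z|^2$ is convex, and
$$-M\le u_{ij}(z)\le M+\log(1+|z|). \tag{2}$$

**Differentiation.** The plane splits into finitely many Borel sets on which the ordering of the $u_{ij}(z)$, including ties, is constant. We may also fix their positions relative to given numbers $a$ and $a+1$. On each such set the $h_l$ are constant and each $t_l$ equals a fixed $u_{ij}$.

Locally Lipschitz functions that agree on a set have equal gradients almost everywhere on it. The same holds for Hessians of functions that have second-order expansions almost everywhere, since the expansions agree at points of density. We may therefore differentiate sums over levels term by term, almost everywhere, treating the $h_l$ as constants. This also applies when the family has an extra real parameter. Define the *energy density*
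$$\mathcal E_a(z)=\sum_{l:\ a<t_l<a+1}h_l\,|\nabla t_l|^2 .$$

**Sup-convolution.** For a continuous $U$ satisfying (2) and $s>0$, put
$$U^s(z)=\max_{\zeta\in\mathbb C}\Big[U(z+\zeta)-\frac{|\zeta|^2}{2s}\Big],\qquad U^0=U.$$
We use the following standard facts.

- $U^s\ge U$, and $U^s+|z|^2/(2s)$ is convex.
- $U^s$ satisfies (2) with a constant depending only on $M$ and $s$.
- If $U$ is subharmonic, so is $U^s$, being a continuous supremum of subharmonic functions.
- The operation is monotone and commutes with maxima and with adding constants. Hence it takes admissible families to admissible families.

Moreover, $U^s(z)$ is locally Lipschitz in $(z,s)$ for $s>0$, and tends to $U(z)$ as $s\to0$. Wherever it is differentiable,
$$\partial_sU^s=\tfrac12|\nabla U^s|^2. \tag{3}$$
Indeed, if the maximum is attained at $z+\zeta=\omega$, then $U(\omega)-|\omega-z|^2/(2s)$ touches $U^s(z)$ from below and satisfies (3).

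## 3 The basic inequality

In this section we prove Theorem 3.

### 3.1 The energy is bounded by the entropy

**Lemma 6** *Let $u(\tau)$, $\tau\in\mathbb R$, be ultrametrics such that each $u_{ij}(\tau)$ is convex. Then $\Phi(u(\tau))$ is convex.*

**Proof:** Fix $\tau$, and let $u^0=u(\tau)$ have levels $t_l$ and partitions $R_l$. Choose $b>0$ so that distinct levels differ by more than $2b$. For all small $\epsilon$, the arrays $u^\pm=u(\tau\pm\epsilon)$ differ from $u^0$ by less than $b$ in each entry. If $t$ is at distance at least $b$ from every level, then $P_t(u^\pm)=P_t(u^0)$.

Now fix $l$ and $|\sigma|<b$. Put $P^+=P_{t_l+\sigma}(u^+)$ and $P^-=P_{t_l-\sigma}(u^-)$. Both refine $R_l$, and both are refined by $R_{l-1}$. Exclude the finitely many $\sigma$ for which $t_l+\sigma$ is a level of $u^+$. If $i,j$ are together in both partitions, then
$$u^0_{ij}\le\tfrac12(u^+_{ij}+u^-_{ij})<t_l .$$
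Thus $P^+\vee P^-=R_{l-1}$. Subadditivity of entropy, conditioned on $R_l$, gives
$$H(P^+)+H(P^-)\ge H(R_{l-1})+H(R_l).$$
For $\sigma\ne0$ the right side equals $H(P_{t_l+\sigma}(u^0))+H(P_{t_l-\sigma}(u^0))$. Integrate over $\sigma$, sum over $l$, and use (1). This gives $\Phi(u^+)+\Phi(u^-)\ge2\Phi(u^0)$. A continuous function that satisfies this at every $\tau$ for all small $\epsilon$ is convex. $\square$

**Lemma 7** *For every admissible family and every real $a$, we have $\int_{\mathbb C}\mathcal E_a\le10\pi H$.*

**Proof:** Let $\varphi(t)=\log(1+e^{t-a-1/2})$. Then $0<\varphi'<1$ and $\varphi''>0$ everywhere, and $\varphi''\ge1/5$ on $[a,a+1]$. Put
$$V(z)=\sum_l h_l\,\varphi(t_l).$$
The functions $\varphi(u_{ij}(z))+\kappa|z|^2$ form an ultrametric at each $z$. They are convex, because $\varphi$ is a supremum of affine functions with slopes in $(0,1)$. By Lemma 6, applied along each line, $V+\kappa H|z|^2$ is convex.

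We use Alexandrov's theorem in the following form [10, Chapter 6]. The distributional Hessian of a convex function is a positive semidefinite matrix measure. The function has a second-order expansion almost everywhere, and the Hessian in this expansion is the density of the absolutely continuous part.

It follows that the singular part of the distributional Laplacian $\nabla^2V$ is nonnegative. Since each $u_{ij}$ is subharmonic, its pointwise Laplacian is nonnegative almost everywhere. So the density of the absolutely continuous part of $\nabla^2V$ is
$$\sum_l h_l\big[\varphi'(t_l)\nabla^2t_l+\varphi''(t_l)|\nabla t_l|^2\big]\ge\tfrac15\mathcal E_a .$$
In particular, $V$ is subharmonic. By (2), $V\le H\log(1+|z|)+O(1)$. Jensen's formula now shows that $\nabla^2V$ has total mass at most $2\pi H$. $\square$

### 3.2 From energy to confusion

Let $\Omega=\{x+iy:\ |x|\le1,\ 0\le y\le1\}$.

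**Lemma 8** *Let $u$ be admissible. Let $Q$ be a partition such that, whenever $i,j$ are in different classes,*
$$\max_{|\zeta|\le r}u_{ij}(z+\zeta)\ge\log(r/3)\qquad\text{for all }z\in\Omega,\ 0<r\le3. \tag{4}$$
*Put $q_a(z)=H(Q\mid P_a(u(z)))$. Then $\int_{-1}^1q_a(x)\,dx\le C_1e^aH$ for all real $a$, where $C_1$ is an absolute constant.*

**Proof:** Note that $q_a\le H$ and that $q_a$ is nondecreasing in $a$. We first show that
$$\int_\Omega q_a\le Ae^{2a}H,\qquad A=45\pi e^4. \tag{5}$$
This is trivial for $a>-2$. For $a\le-2$, put
$$\Psi(z,s)=\int_a^{a+1}H(P_t(u^s(z)))\,dt=\sum_l h_l\,\chi(t_l),$$
where $\chi(t)=\min(1,\max(0,t-a))$ and the sum is over the levels of $u^s(z)$. By (3), $\partial_s\Psi$ is almost everywhere half the energy density of $u^s$. Lemma 7 and Fubini's theorem give
$$\int_\Omega\big[\Psi(z,s)-\Psi(z,0)\big]\le5\pi sH .$$

Take $r=3e^{a+2}$ and $s=r^2$. If $z\in\Omega$ and $i,j$ are in different classes of $Q$, then (4) gives $u^s_{ij}(z)\ge a+3/2$. Also $u^s\ge u$. So for $t\in[a,a+1]$, the partition $P_t(u^s(z))$ refines both $Q$ and $P_t(u(z))$. Its entropy is therefore at least $H(P_t(u(z)))+q_a(z)$. Thus $\Psi(z,s)-\Psi(z,0)\ge q_a(z)$, which proves (5).

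To pass from $\Omega$ to its lower edge, put $\psi(z)=\int_a^{a+1}q_t(z)\,dt$. Then $q_a\le\psi\le q_{a+1}$. At the level $t_l$ of $u(z)$, the function $t\mapsto q_t(z)$ jumps by
$$h_l'=H(Q\mid R_l)-H(Q\mid R_{l-1})=h_l-\big[H(Q\vee R_{l-1})-H(Q\vee R_l)\big].$$
Hence $0\le h_l'\le h_l$. We have $q_t=\sum_{t_l\le t}h'_l$ and $\psi=\sum_l h'_l(1-\chi(t_l))$. By Cauchy–Schwarz, almost everywhere,
$$|\nabla\psi|\le\sum_{a<t_l<a+1}h'_l\,|\nabla t_l|\le\sqrt{q_{a+1}\,\mathcal E_a}.$$
Integrate along vertical segments, and then use (5) and Lemma 7:
$$\int_{-1}^1\psi(x)\,dx\le\int_\Omega(\psi+|\nabla\psi|)\le Ae^{2a+2}H+\sqrt{10\pi A}\;e^{a+1}H .$$
This proves the lemma for $a\le0$. For $a>0$ it follows from $q_a\le H$. $\square$

### 3.3 Back to polynomials

We need two classical growth bounds for a polynomial $v$ of degree at most $d$ (see [3]). For $z\in\mathbb C$ and $0<r\le3$,
$$|v(z)|\le(1+2|z|)^d\|v\|,\qquad\max_{|\zeta|\le r}|v(z+\zeta)|\ge(r/3)^d\max_{|\zeta|\le3}|v(z+\zeta)|. \tag{6}$$

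**Proof of Theorem 3:** Let $C_0=eC_1/2$. Suppose the theorem fails for some $N,\lambda,\gamma$ along a sequence $d\to\infty$. Scale each instance so that $\lambda^d\eta=1$. Put
$$U_{ij}(z)=\tfrac1d\log|p_i(z)-p_j(z)|,\qquad m_{ij}=\max_{[-1,1]}U_{ij}.$$
Pass to a subsequence along which $Q$ is fixed, $\mu$ converges, and each $m_{ij}$ either stays below a constant $M\ge0$ or tends to $+\infty$. Call the pair $i,j$ *near* in the first case. Nearness is transitive, by the triangle inequality. Define
$$W_{ij}(z)=\begin{cases}\max(U_{ij}(z),-\log\lambda)&\text{if $i,j$ are near,}\\ M+\log(1+2|z|)&\text{otherwise.}\end{cases}$$
These functions are continuous and subharmonic. By (6), they lie between $-\log\lambda$ and $M+\log(1+2|z|)$. They obey the ultrametric inequality up to an additive error $(\log2)/d$. They also satisfy (4), by (6), since the disc of radius 3 about any point of $\Omega$ contains $[-1,1]$.

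Next we discard a few values of $x$. For $p_i\ne p_j$, let
$$D_{ij}(x)=\frac1d\sum_\omega|x-\omega|^{-1/2},$$
where $\omega$ runs over the roots of $p_i-p_j$ with multiplicity. Then $\mathbb E_xD_{ij}\le2$. Call $x$ *good* if all $D_{ij}(x)\le T$, where $T=2N^2(\log N)/\gamma$. The other $x$ have probability at most $N^2/T$, so they contribute at most $\gamma/2$ to $\mathbb E_xH(Q\mid\mathcal C_x)$. For good $x$, the inequality $\log(1+t)\le\sqrt t$ gives
$$U_{ij}(x+\zeta)\le U_{ij}(x)+T|\zeta|^{1/2}\qquad\text{for all }\zeta\in\mathbb C. \tag{7}$$

Fix $s>0$, independent of $d$, such that $T\sqrt r-r^2/(2s)\le1/2$ for all $r\ge0$. The functions $W^s_{ij}+|z|^2/(2s)$ are convex and locally uniformly bounded. So along a further subsequence, $W^s_{ij}$ converges locally uniformly to a function $u_{ij}$. The family $u$ is admissible and satisfies (4).

Let $x$ be good, and let $i,j$ be together in $\mathcal C_x$. Then
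$$U_{ij}(x)\le-\log\lambda+(\log N)/d.$$
By (7), $m_{ij}\le\log N+\sqrt2\,T$, so the pair is near once $d$ is large. Again by (7),
$$W^s_{ij}(x)\le-\log\lambda+\tfrac12+(\log N)/d .$$
Both conclusions also hold if $p_i=p_j$. Put $a=1-\log\lambda$. For large $d$, it follows that $\mathcal C_x$ refines $P_a(u(x))$ at every good $x$.

Entropies of partitions depend continuously on $\mu$. Lemma 8, applied with the limiting distribution, therefore gives
$$\mathbb E_xH(Q\mid\mathcal C_x)\le\frac{eC_1}{2\lambda}H(\mu)+\frac\gamma2+o(1).$$
This is a contradiction. $\square$

## 4 Learning mixtures of many polynomials

Throughout this section $d$ is large in terms of $k$ and $\lambda$.

### 4.1 Short lists

**Proof of Theorem 2(a):** Divide $[-1,1]$ into $\lceil2d^2/\delta\rceil$ equal intervals. With probability at least $2/3$, the sample contains a datapoint from every component in every interval.

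Call a well-behaved $p$ *supported* if every interval contains a datapoint $(x,y)$ with $|p(x)-y|\le\delta$. Output a maximal set of supported polynomials whose pairwise distances exceed $\Delta$. Every component is supported, so by maximality it is within $\Delta$ of the list.

Markov's inequality gives $\|p'\|\le d^2$ for well-behaved $p$. Hence at every $x$, each supported polynomial is within $4\delta$ of some component.

Suppose the list has at least $N=\lfloor k^{1+C/\lambda}\rfloor+1$ members, and select $N$ of them. At resolution $\eta=8\delta$, each $\mathcal C_x$ has at most $k$ classes. Apply Theorem 3 with $\lambda/2$ in place of $\lambda$, with $\mu$ uniform, $Q$ the partition into singletons, and $\gamma=(\log N)/\lambda$. We get
$$\log N-\log k\le\beta\log N,\qquad\beta=(2C_0+1)/\lambda .$$
If $C\ge4C_0+2$, then $\beta\le1/2$, and so $N\le k^{1+2\beta}\le k^{1+C/\lambda}$. This is a contradiction. $\square$

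### 4.2 Recovering most of the mixture

**Proof of Theorem 2(b):** We use a minimum distance estimate [7], with test sets that the noise cannot affect.

Take a $\delta$-net of the well-behaved polynomials, of size at most $(3/\delta)^{d+1}$. A *candidate* is a $k$-tuple of net points with weights that are multiples of $1/\lceil k\lambda\rceil$, zero allowed. Move the components of $F$ to nearest net points to obtain $F_0$. The data is then a sample from $F_0$ with noise $2\delta$. Round the weights of $F_0$ to obtain a candidate $F_1$, at total variation distance at most $1/\lambda$.

For candidates $G,G'$, form $\mathcal C_x$ on their $2k$ polynomials at resolution $\eta=4\delta$. Let $\mathrm{TV}_x(G,G')$ be the total variation distance between the two distributions induced on its classes. Call a class *heavy* if it has more weight under $G$ than under $G'$. Let $S(G,G')$ be the set of $(x,y)$ such that $|y-p(x)|\le2\delta$ for some $p$ in a heavy class.

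If $p$ is one of the $2k$ polynomials and $|y-p(x)|\le2\delta$, then $(x,y)\in S(G,G')$ exactly when the class of $p$ is heavy. Write $G[S]$ for the probability that a noiseless datapoint from $G$ lies in $S$. For $S=S(G,G')$ we then have
$$G[S]-G'[S]=\mathbb E_x\mathrm{TV}_x(G,G').$$

Output any candidate $G$ that passes the following test: for every $G'$ and each $S\in\{S(G,G'),S(G',G)\}$, the fraction of datapoints in $S$ is within $2/\lambda$ of $G[S]$.

In the test of $F_1$, membership of a datapoint in $S$ does not depend on the noise. Hoeffding's inequality and a union bound show that $F_1$ passes with probability at least $2/3$ at the stated sample size. In that case the output satisfies $\mathbb E_x\mathrm{TV}_x(G,F_1)\le4/\lambda$.

Let $\mu=(G+F_1)/2$. Let $Q$ consist of the connected components of the graph that joins polynomials at distance less than $(\lambda/2)^d\eta$. Its classes have diameter at most $2k(\lambda/2)^d\eta\le\Delta-\delta$. By Theorem 3,
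$$\mathbb E_xH(Q\mid\mathcal C_x)\le(2C_0\log2k+1)/\lambda .$$

Given a class of $\mathcal C_x$, guess the most likely class of $Q$ under $\mu$. Since $1-t\le-\log t$, the guess errs with probability at most $H(Q\mid\mathcal C_x)$. Its error probabilities under $G$ and under $F_1$ sum to at most twice that. So the distributions that $G$ and $F_1$ induce on $Q$ are at total variation distance at most
$$\mathrm{TV}_x(G,F_1)+2H(Q\mid\mathcal C_x)$$
for every $x$. On average this is $O((\log k)/\lambda)$. Couple $G$ with $F_1$ so that their $Q$-classes agree as often as possible, and then pass to $F_0$ and $F$. $\square$

### 4.3 Separated mixtures

We use the following form of the Remez inequality [3, Section 5.1]. If $\deg v\le d$, and $|v|\le\eta$ on $[-1,1]$ outside a set of measure $\sigma\le1$, then $\|v\|\le\eta\exp(5d\sqrt\sigma)$.

**Proof of Theorem 4:** Let $\Delta'=(C\log^32k)^d\delta$ and $R=\lfloor\log_2k\rfloor+1$. Call $F'\subseteq F$ and $G'\subseteq G$ *$\eta$-matched* if, for almost every $x$, some bijection between them changes values at $x$ by at most $\eta$.

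For almost every $x$, the common conditional law of $y$ gives a coupling of $F$ and $G$ with $|f(x)-g(x)|\le2\delta$. By Birkhoff's theorem on doubly stochastic matrices, $F$ and $G$ are $2\delta$-matched.

*Claim.* If $F',G'$ are $\eta$-matched and $\eta\le3^d\delta$, then at least half of $F'$ can be paired with distinct members of $G'$ at distance at most $2^{d/R}\eta$.

To prove the claim, join members of the disjoint union of $F'$ and $G'$ when they are at distance less than $\Delta'/2$. By separation, the resulting partition $Q$ consists of singletons and pairs $\{f,g\}$.

Each class of $\mathcal C_x$ at resolution $\eta$ has equally many members of $F'$ and of $G'$. So either it is a pair of $Q$, or no class of $Q$ makes up more than half of it. In the second case $Q$ has conditional entropy at least $\log2$ on it.

Apply Theorem 3 with $\mu$ uniform, $\lambda=(C/6)\log^32k$ and $\gamma=1/\lambda$. For random $x$ and random $f\in F'$, the second case has probability $O(1/(CR^2))$. Hence at least half of the $f\in F'$ have a partner $g$ in $Q$ with $|f-g|\le\eta$ outside a set of measure $O(1/(CR^2))$. For large $C$, the Remez inequality proves the claim.

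Now remove these pairs. At a given $x$, start from a remaining member of $F'$, and follow the bijection and the removed pairs alternately until a remaining member of $G'$ is reached. This shows that the remaining sets are $(2k\,2^{d/R}\eta)$-matched.

Repeat until nothing remains, which takes at most $R$ rounds. All resolutions and paired distances stay below $2\delta(2k)^R2^d$, and this is at most $3^d\delta$ for large $d$. $\square$

## 5 A counter-example

**Lemma 9** *Let $m,n\ge2$ and $r\ge1$ be integers with $rm^{n-1}\le k$. Suppose $1\le\lambda\le n/2$, $2^d\ge12k^3$ and $0<\Delta\le1/(12k^3)$. Then there are $m$ uniform mixtures, with $rm^{n-1}$ components each, such that*

*(i) all $rm^n$ components have norm at most $3/4$ and are pairwise at distance at least $3\Delta$;*

*(ii) with noise $\delta/2$, the mixtures can all produce the same distribution of datapoints.*

**Proof:** Divide $[-1,1]$ into equal intervals $I_1,\dots,I_n$ with midpoints $x_1,\dots,x_n$. Put
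$$v_i(x)=\Big(\frac{x-x_i}{1+|x_i|}\Big)^d .$$
Then $\|v_i\|=1$, and $|v_i|\le n^{-d}$ on $I_i$. For $a\in\{0,\dots,rm-1\}\times\{0,\dots,m-1\}^{n-1}$, define
$$p_a=\frac{12k^3\Delta}{r}\sum_{i=1}^n\frac{a_i}{(2m)^i}\,v_i .$$
For $0\le j<m$, the $j$th mixture is uniform on the $p_a$ with $\sum_ia_i\equiv j\pmod m$.

We have $\sum_{i>l}(m-1)(2m)^{-i}\le\frac12(2m)^{-l}$ for every $l$. This gives $\|p_a\|\le3/4$. Applied at the first coordinate where $a$ and $a'$ differ, it also gives
$$\|p_a-p_{a'}\|\ge\frac{12k^3\Delta}{2r(2m)^n}\ge3\Delta,$$
because $2r(2m)^n=4\cdot2^{n-1}\cdot m\cdot rm^{n-1}\le4k^3$.

For $x\in I_i$, the adversary deletes the $i$th term of $p_a(x)$. This moves the value by at most $6k^3\Delta n^{-d}\le6k^32^{-d}\delta\le\delta/2$. The reported value depends only on $x$ and the other $n-1$ coordinates of $a$. These coordinates are jointly uniform, whatever $j$ is. $\square$

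**Proof of Theorem 1:** Take $n=\lceil2\lambda\rceil$, $m=\lfloor k^{1/(2\lambda)}\rfloor$ and $r=\lfloor k/m^{n-1}\rfloor$. Then $m\ge k^{1/(2\lambda)}/2$, and each mixture in Lemma 9 has between $k/2$ and $k$ components.

A learner's output has the same law for all $m$ mixtures. So some output is correct for at least $2m/3$ of them.

A listed polynomial is within $\Delta$ of at most one $p_a$. Since $k^{1/(4\lambda)}\ge e^2>6$, this gives
$$L\ge mk/3\ge k^{1+1/(2\lambda)}/6\ge k^{1+1/(4\lambda)} .$$

A mixture that is a correct output for $j$ puts weight at least $1-\epsilon$ within $\Delta$ of the components of the $j$th mixture. These neighborhoods are disjoint for different $j$. Hence $1-\epsilon\le3/(2m)\le3k^{-1/(2\lambda)}\le3e^{-4}$. $\square$

## 6 A counter-example for unequal weights

The plan is to collect the components into groups of almost equal weight, and let each group play the part of one polynomial in Lemma 9.

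**Proof of Theorem 5:** Take $m=20$, $r=1$, $n=\lceil2\lambda\rceil$ and $t=20^{n-1}$. For small $c$ we have $t\le k^{1/16}$. Put $s=\lfloor k^{1/16}\rfloor$ and $\xi=1/\lfloor k^{s/16}\rfloor$.

Any $\lceil k^{1/4}\rceil$ indices have at least $k^{3s/16}$ subsets of size $s$. At least $k^{2s/16}>s!(t-1)^s$ of these subsets have their total weights in one interval of length $\xi$. By the sunflower lemma [8], more than $s!(t-1)^s$ sets of size $s$ include $t$ sets whose pairwise intersections are all equal. Removing this common part leaves $t$ disjoint nonempty sets whose weights differ by at most $\xi$.

Add one of these sets to each of $t$ groups, and repeat with the unused indices. At the end, the group weights differ by at most $k\xi$. Fewer than $k^{1/4}$ indices are left over, with total weight at most $k^{-1/4}$.

For $0\le j<20$, define $F_j$ by giving each group its own polynomial from the $j$th mixture of Lemma 9. The leftover indices receive the zero polynomial. (The $k$ components can be made distinct by adding distinct constants in $(0,\delta/2)$, which the adversary removes.)

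If the group weights were exactly equal, the 20 data distributions would coincide. So the laws of samples of size at most $\exp(k^{1/16})$ are all within total variation distance
$$\exp(k^{1/16})\,tk\xi=o(1)$$
of one common law. Some output must therefore be correct for at least $20(2/3-o(1))>13$ values of $j$.

But a correct output for $j$ puts weight at least $0.1-k^{-1/4}$ within $\Delta$ of the grouped components of $F_j$. These neighborhoods are disjoint, so for large $k$ an output is correct for at most 10 values of $j$. $\square$

## 7 Conclusions

For polynomials of large degree, the noise amplification needed to recover most of a mixture of $k$ curves is $(\Theta(\log k))^d$. The product construction of Section 5 is optimal up to the constant in the base.

Three questions remain open. First, our compactness argument gives no value for $d_0$. It would be interesting to know whether Theorem 2 holds for all $d$ once the error is multiplied by $k^{O(1)}$. Second, we do not know whether a polylogarithmic $\lambda$ identifies every component of a uniform mixture without the separation assumed in Theorem 4. Third, our learners use exhaustive search, and we do not know whether the threshold can be reached efficiently.
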